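# Exact Minimax Rates for Factor Augmented Additive Regression with Growing Throughput

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to constant factors, the minimax risk of the factor augmented sparse additive model of Fan and Gu (2024) whenever that risk is small. We assume bounded covariates, a fixed number of pervasive factors, a given diversified projection, and $s\le\sqrt p$ univariate components of smoothness $\beta\ge1$. Under their weak dependence condition the rate is
$$n^{-\frac{2\gamma}{2\gamma+1}}+s\,n^{-\frac{2\beta}{2\beta+1}}+\frac{s^2\log p}{n}+\frac{s^2}{p},$$
where $\gamma$ is the effective smoothness of the factor component. This improves their risk bound by a power of $n$. It also shows that the rate linear in $s$, which they left open, is out of reach for every estimator. The quadratic dependence persists when all latent variables are independent. In that case, if $\log^4p\le n^{1/(2\beta+1)}$, the third term becomes exactly $s^2\log p/(n\log\log p)$. The lower bound uses one factor as a switch and rough components as a mask. The upper bounds come from an estimator that first filters the responses and then extrapolates them. Under weak dependence we also find the rate for sums of $s$ factor augmented sparse throughput functions with $\gamma\ne1/2$.

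## 1 Introduction

Factor augmentation handles strongly dependent covariates by separating a few latent factors from many idiosyncratic components. Fan and Gu (2024) brought this idea to nonparametric regression through the Factor Augmented Sparse Throughput (FAST) model. Their theory is nearly sharp when a bounded number of idiosyncratic components pass through to the response. This paper asks what happens when that number grows.

### 1.1 Sparse additive regression

Suppose the regression function is a sum of $s$ univariate $\beta$-smooth functions, chosen among $p$ covariates. With independent covariates, the benchmark risk is
$$s\left(\frac{\log p}{n}+n^{-\frac{2\beta}{2\beta+1}}\right) \tag{1.1}$$
(Raskutti, Wainwright and Yu, 2012). Koltchinskii and Yuan (2010) and Tan and Zhang (2019) obtain bounds of this form under compatibility conditions. These conditions, like restricted strong convexity (RSC), compare the norm of a sum with the norms of its terms. It is natural to expect (1.1) to return once the factors have been removed.

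### 1.2 The problem under study

Let $x=Bf+u\in\mathbb R^p$, with latent factors $f$ and idiosyncratic components $u$. The factor augmented sparse additive model is
$$y=m^*(f,u)+\varepsilon,\qquad m^*(f,u)=m_0(f)+\sum_{j\in\mathcal J_u}m_j(u_j)+\sum_{j\in\mathcal J_x}m_j(x_j), \tag{1.2}$$
where $\mathcal J_u$ and $\mathcal J_x$ are disjoint and $|\mathcal J_u|+|\mathcal J_x|\le s$. In Section B of their supplement, Fan and Gu (2024) propose a neural estimator, FANAM, for this model. For a fixed number of pervasive factors its error bound is
$$s^2\left\{\sqrt{\frac{\log p}{n}}+\Big(\frac{\log^6n}{n}\Big)^{\frac{2\gamma}{4\gamma+1}}\right\}+\frac{s(|\mathcal J_u|+1)}{p}. \tag{1.3}$$
They leave open whether RSC holds in the estimated factor space. They note that it would lead, up to logarithms, to the rate
$$s\left(\frac{\log p}{n}+n^{-\frac{2\gamma}{2\gamma+1}}\right)+\frac{|\mathcal J_u|+1}{p}. \tag{1.4}$$
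We determine how much of the gap between (1.3) and (1.4) can be closed.

### 1.3 Contributions of the paper

All rates below assume $s\le\sqrt p$ and the conditions of Section 4. They are exact up to constants whenever they are below one.

First, we find the minimax rate of (1.2) under weak dependence. The slow exponents in (1.3) can be removed without RSC, and the cost of smoothing is linear in $s$. The costs of variable selection and of factor estimation are quadratic, namely $s^2\log p/n$ and $s^2/p$. Hence (1.4) is unattainable.

Second, we find the minimax rate when all coordinates of $(f,u)$ are independent and $\log^4p\le n^{1/(2\beta+1)}$. Independence improves the selection term by exactly a factor $\log\log p$ and changes nothing else. A single factor is therefore enough to destroy the benchmark (1.1), even if that factor is observed.

Third, we treat sums of $s$ FAST functions under weak dependence. The smoothing cost is $s\,n^{-2\gamma/(2\gamma+1)}$ for $\gamma>1/2$ and $s^{2/(2\gamma+1)}n^{-2\gamma/(2\gamma+1)}$ for $\gamma<1/2$.

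The upper bounds rest on an oracle-type inequality for sums of function classes. It holds for every design and loses no logarithmic factor.

**Organization.** Section 2 defines the models, Section 3 constructs the estimators, and Section 4 states the results. Related work, further discussion and all proofs are in the supplemental material.

**Notations.** We write $[k]=\{1,\dots,k\}$, $L=\log p$, and
$$\delta_\alpha=n^{-\frac{2\alpha}{2\alpha+1}},\qquad s_\alpha=s^{1\vee\frac{2}{2\alpha+1}}.$$
The Euclidean and operator norms are $\|\cdot\|$, and $\|h\|_2^2=\mathbb E\,h(f,u)^2$. The smallest singular value is $\nu_{\min}$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not depend on $n,p,s$. We take $n$ and $p$ larger than such a constant.

## 2 Model

### 2.1 Smoothness classes

Fix $C_0>0$. For $\beta\ge1$, let $\mathcal F_{t,\beta}$ be the Hölder ball of radius $C_0$ on $\mathbb R^t$. Its members have partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ bounded by $C_0$. Those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.

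Let $\mathcal P\subset[1,\infty)\times\mathbb N^+$ be finite. The hierarchical composition model $\mathcal H(d,l,\mathcal P)$ of Kohler and Langer (2021) is defined recursively. Level $0$ consists of the $d$ coordinate functions. Level $l$ consists of all $g(h_1,\dots,h_t)$, where $g\in\mathcal F_{t,\beta'}$ for some $(\beta',t)\in\mathcal P$ and the $h_i$ have level $l-1$. Put
$$\gamma=\frac{\beta^*}{d^*}=\min_{(\beta',t)\in\mathcal P}\frac{\beta'}{t}.$$
We use two standard facts.

* **(H1)** Members of $\mathcal H(d,l,\mathcal P)$ are uniformly bounded and Lipschitz. On a fixed cube, the class has sup-norm entropy at most $C\epsilon^{-1/\gamma}$. This follows by covering each constituent, since $\mathcal F_{t,\beta'}$ has entropy at most $C\epsilon^{-t/\beta'}$ on a cube.
* **(H2)** If $d\ge d^*$, the class contains $cg$ for every $g\in\mathcal F_{d^*,\beta^*}$, applied to any $d^*$ coordinates. This follows by taking the outer constituents linear on the relevant range.

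### 2.2 Factor augmented regression with growing throughput

We observe $n$ i.i.d. copies $(x_i,y_i)$ of $(x,y)$, where $x=Bf+u$, $y=m^*(f,u)+\varepsilon$, and $f\in\mathbb R^r$ with $r\ge1$ fixed. Write $m_i^*=m^*(f_i,u_i)$.

The **additive model** is (1.2) with $m_0\in\mathcal H(r,l,\mathcal P)$, $d^*\le r$, and $m_j\in\mathcal F_{1,\beta}$. Fan and Gu take $m_j\in\mathcal H(1,l,\mathcal P)$. That class lies between two Hölder balls whose order is the smallest smoothness in $\mathcal P$, so our results cover it. When $\mathcal P=\{(\beta,1)\}$ we have $\gamma=\beta$.

The **FAST sum model** is
$$m^*(f,u)=\sum_{k=1}^s m_k(f,u_{\mathcal J_k}),\qquad |\mathcal J_k|=d,\quad m_k\in\mathcal H(r+d,l,\mathcal P), \tag{2.1}$$
with $d\ge d^*$ fixed. The sets $\mathcal J_k$ are unknown and may overlap. The case $s=1$ is the FAST model.

## 3 Methodology

### 3.1 Factor estimation via diversified projections

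Following Fan and Liao (2022), let $W\in\mathbb R^{p\times\bar r}$ be given, with $\bar r\ge r$ fixed. Put
$$\tilde f=p^{-1}W^\top x=Hf+\xi,\qquad H=p^{-1}W^\top B,\qquad \xi=p^{-1}W^\top u.$$
Our candidates are functions $g(x,z)$ on the cube $[-r-1,r+1]^{p+\bar r}$. As predictors they are evaluated at $z=\tilde f$, and we then write $g(x)$. Let $\nu$ be a lower bound on $\nu_{\min}(H)$. With the convention that coordinate $0$ of $x$ equals $0$, define
$$\mathcal A_0=\{h(Az):h\in\mathcal H(r,l,\mathcal P),\ \|A\|\le1/\nu\},$$
$$\mathcal B_j=\{h(x_j-v^\top z):h\in\mathcal F_{1,\beta},\ \|v\|\le\sqrt r/\nu\},\qquad j=0,\dots,p.$$

Call a class an **$(\alpha,Q)$-class**, where $Q\ge1$, if it is uniformly bounded by a constant and has sup-norm entropy at most $C(Q+\epsilon^{-1/\alpha})$ for $0<\epsilon\le1$. By (H1), $\mathcal A_0$ is a $(\gamma,1)$-class and each $\mathcal B_j$ is a $(\beta,1)$-class. The union $\mathcal B=\bigcup_j\mathcal B_j$ is a $(\beta,L)$-class.

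### 3.2 The filter-and-extrapolate estimator

Consider any sum $\mathcal G=\mathcal A_0+\mathcal A_1+\dots+\mathcal A_s$, where $\mathcal A_0$ is a $(\gamma,1)$-class and the others are $(\alpha,Q)$-classes.

**Discretization.** For $j\ge1$ and $a\in\mathcal A_j$, let $a^{(k)}$ be a nearest point in a minimal $2^{-k}$-net of $\mathcal A_j$, and let $a^{(-1)}=0$. Set $\mathcal D_{j,k}=\{a^{(k)}-a^{(k-1)}:a\in\mathcal A_j\}$. Then
$$\max_{\psi\in\mathcal D_{j,k}}\|\psi\|_\infty\le\sigma_{j,k}:=C2^{-k},\qquad \log|\mathcal D_{j,k}|\lesssim Q+2^{k/\alpha}. \tag{3.1}$$
For a resolution $\epsilon\in(0,1]$, put
$$\kappa=1+\frac1{2\alpha},\qquad k_0=\lceil\log_2(1/\epsilon)\rceil,\qquad k_1=k_0+\lceil\kappa^{-1}\log_2s\rceil. \tag{3.2}$$
Then $s^24^{-k_1}\asymp s^{2/(2\alpha+1)}\epsilon^2\le s_\alpha\epsilon^2$.

The estimator uses $\epsilon=\sqrt{\delta_\alpha}$. Let $\mathcal D_0$ be a minimal $\sqrt{\delta_\gamma}$-net of $\mathcal A_0$. Its members are bounded by a constant $\sigma_0$, and $\log|\mathcal D_0|\lesssim n\delta_\gamma$. We call $b=0$ and $b=(j,k)$, for $j\in[s]$ and $0\le k\le k_1$, the *blocks*. Each $g\in\mathcal G$ has a discretization $\bar g=\sum_b\psi_b$, with $\psi_b\in\mathcal D_b$, such that
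$$\|g-\bar g\|_\infty^2\lesssim\delta_\gamma+s_\alpha\delta_\alpha. \tag{3.3}$$

**Filtering.** Let $\mathcal N$ be the finite set of Lemma C.1, which approximates $\mathcal A_1+\dots+\mathcal A_s$ under all designs at once. On $\mathcal M=\mathcal D_0+\mathcal N$ define probability weights and filtered responses by
$$\pi_i(h)\propto\exp\Big\{-\frac14\sum_{t\le i}\big(y_t-h(x_t)\big)^2\Big\},\qquad \tilde y_i=\sum_{h\in\mathcal M}\pi_i(h)h(x_i). \tag{3.4}$$
The weights $\pi_i$ use $y_i$ itself. Thus $\tilde y_i$ denoises the $i$-th response and is not a prediction.

**Extrapolation.** Put $q_b=2\vee\log|\mathcal D_b|$ and $\Gamma=\sum_b\sigma_b\sqrt{q_b}$. Let $\phi(x)$ be the vector whose block $b$ is $(\psi(x)/\sigma_b)_{\psi\in\mathcal D_b}$. Define
$$\Phi(\theta)=\frac12\sum_bc_b\|\theta_b\|_{\ell_{q_b}}^2,\qquad c_b=\frac{\sigma_b}{e^2\Gamma\sqrt{q_b}}.$$
Starting from $\theta_0=0$, iterate
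$$g_i(\cdot)=\langle\nabla\Phi(\theta_{i-1}),\phi(\cdot)\rangle,\qquad \theta_i=\theta_{i-1}+\{\tilde y_i-g_i(x_i)\}\,\phi(x_i). \tag{3.5}$$
The filter-and-extrapolate (FE) estimator is $\hat m_{\mathtt{FE}}=n^{-1}\sum_{i=1}^ng_i$. For the additive model we take $\mathcal A_1=\dots=\mathcal A_s=\mathcal B$.

### 3.3 Screening under independence

For $S\subset[p]$ with $|S|=s$, let $\mathcal G_S=\mathcal A_0+\sum_{j\in S}\mathcal B_j$. If $sL\le n^{1/(2\beta+1)}$, the screened estimator is $\hat m_{\mathtt{FE}}$. Otherwise we split the sample in two.

On the first half we compute (3.4) for the additive model. We then choose $\hat S$ and $\hat g\in\mathcal G_{\hat S}$ to
$$\text{minimize }\sum_i\{\tilde y_i-g(x_i)\}^2\quad\text{subject to}\quad\max_i|y_i-g(x_i)|\le C\sqrt L, \tag{3.6}$$
with $C$ large. The classes are compact, so a minimizer exists when the problem is feasible. Otherwise $\hat S$ is arbitrary.

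On the second half we apply the FE estimator to $\mathcal G_{\hat S}+\mathcal B_0+\dots+\mathcal B_0$, with $s$ copies of $\mathcal B_0$ and $Q=1$. These copies capture the conditional means, given $f$, of the components that screening missed.

## 4 Theory

Conditions 1–4 are those of Fan and Gu (2024), with constants normalized and $\nu_{\min}(H)$ of order one. Condition 5 is the independence requirement used in their lower bounds.

**Condition 1 (Boundedness).** The entries of $B$ lie in $[-1,1]$. The coordinates of $f$ and $u$ have mean zero and lie in $[-1,1]$.

**Condition 2 (Weak dependence).** $\sum_{j\ne k}|\mathbb E\,u_ju_k|\le p$.

**Condition 3 (Sub-Gaussian noise).** $\mathbb E[e^{t\varepsilon}\mid f,u]\le e^{t^2/2}$ for all $t\in\mathbb R$.

**Condition 4 (Diversified projection).** The matrix $W$ is known and nonrandom, with entries in $[-1,1]$. Moreover $\nu_{\min}(H)\ge\nu$ for a fixed $\nu\in(0,1/(2r)]$.

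**Condition 5 (Independence).** The variables $f_1,\dots,f_r,u_1,\dots,u_p$ are mutually independent.

### 4.1 The filter-and-extrapolate estimator

**Theorem 1 (Oracle-type inequality).** *Let $\mathcal G$ be as in Section 3.2 and assume Condition 3. Suppose that $\alpha>1/2$, or that $\alpha<1/2$ and $s\le n^\alpha$. Then, for every design on the domain of $\mathcal G$ and every bounded $m^*$,*
$$\mathbb E\|\hat m_{\mathtt{FE}}-m^*\|_2^2\lesssim\inf_{g\in\mathcal G}\|g-m^*\|_2^2+\delta_\gamma+s_\alpha\delta_\alpha+\frac{s^2Q}{n}.$$

Members of $\mathcal G$ can have size of order $s$. Standard bounds for a bounded class would multiply its whole entropy by $s^2$. In Theorem 1 only $Q$ is multiplied by $s^2$.

### 4.2 Optimal rates

Define
$$\delta_{\mathtt{wd}}=\delta_\gamma+s\delta_\beta+\frac{s^2\log p}{n}+\frac{s^2}{p},$$
$$\delta_{\mathtt{ind}}=\delta_\gamma+s\delta_\beta+\frac{s^2\log p}{n\log\log p}+\frac{s^2}{p},$$
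$$\delta_{\mathtt{sum}}=s_\gamma\delta_\gamma+\frac{s^2\log p}{n}+\frac{s^2}{p}.$$

**Theorem 2 (Upper bounds).** *Assume Conditions 1–4 and $1\le s\le\sqrt p$.*

*(a) In the additive model, the FE estimator has risk $\mathbb E\|\hat m-m^*\|_2^2\lesssim\delta_{\mathtt{wd}}$.*

*(b) If also Condition 5 holds and $\log^4p\le n^{1/(2\beta+1)}$, the screened estimator has risk $\lesssim\delta_{\mathtt{ind}}$ in the additive model.*

*(c) In the FAST sum model, suppose that $\gamma>1/2$, or that $\gamma<1/2$ and $s\le n^\gamma$. Then an FE estimator has risk $\lesssim\delta_{\mathtt{sum}}$.*

In (c), the restriction $s\le n^\gamma$ holds whenever $\delta_{\mathtt{sum}}\le1$.

### 4.3 Minimax optimal lower bound

Let $\mathfrak R=\inf_{\hat m}\sup\mathbb E\|\hat m-m^*\|_2^2$. The predictor $\hat m(x)$ may use the sample, $W$, and the parameters of the model class. The supremum is over $W$, $B$, $m^*$ and the law of $(f,u,\varepsilon)$, subject to the stated conditions.

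**Theorem 3 (Lower bounds).** *Let $1\le s\le\sqrt p$.*

*(a) In the additive model under Conditions 1–4, $\mathfrak R\gtrsim\delta_{\mathtt{wd}}\wedge1$.*

*(b) In the additive model under Conditions 1–5, if $\log^4p\le n^{1/(2\beta+1)}$, then $\mathfrak R\gtrsim\delta_{\mathtt{ind}}\wedge1$.*

*(c) In the FAST sum model under Conditions 1–4, $\mathfrak R\gtrsim\delta_{\mathtt{sum}}\wedge1$.*

Two examples show the size of the gaps.

* Take $\beta=\gamma=1$, $p=n$ and $s\asymp n^{1/4}$. The bound (1.3) diverges, while the minimax risk is of order $n^{-5/12}$.
* Take $\beta=\gamma=2$, $p=n^2$ and $s\asymp\sqrt n$. The rate (1.4) is of order $n^{-3/10}$, while no estimator is uniformly consistent, even under Condition 5.

The third term of $\delta_{\mathtt{ind}}$ has a simple explanation. A rare value of one factor moves many covariates at once into a region that is otherwise never visited. The response has variance of order $s$ there, and identifying the active variables takes about $s\log p$ bits. Smooth signals alone would reveal about $\log s$ bits per visit. Rough components act as additional noise and limit this to order $\log\log p$. The rare state can therefore have probability of order $s\log p/(n\log\log p)$ and still leave an error of order $s$.

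---

# Supplemental Material

## A Detailed Related Works

**Factor models.** The closest work is Fan and Gu (2024). Their lower bound treats one throughput variable and contains the term $1/p$. Bing, He and Wang (2025) and Chai, Fan, Gao and Yin (2026) prove related lower bounds for kernel factor regression and for fine-tuning. Our term $s^2/p$ is a direct extension of this latent-variable obstruction. The selection terms in Theorem 3 have a different source and persist when the latent variables are observed.

**Additive models under dependence.** Suzuki (2012) obtains fast in-sample rates without a design condition. Guedj and Alquier (2013) treat random designs, with constants that depend on a uniform bound for the whole regression function. Bhattacharya, Fan and Mukherjee (2024) assume a bounded regression function and a bounded joint density. They use debiasing to stop approximation errors from adding coherently. Ferrere, Gamboa and Loubes (2026) assume a joint density bounded above and below, uniformly in the dimension. Conditions 1–5 imply no such bounds. The optimistic-rate inequality of Srebro, Sridharan and Tewari (2010) can compare empirical and population errors for any design. It carries a factor $\log^3n$, which is too large to separate $\delta_{\mathtt{wd}}$ from $\delta_{\mathtt{ind}}$.

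**Techniques.** Several ingredients of our proofs are borrowed.

* Lemma C.1 is a multiscale form of Maurey's sampling argument, in the spirit of Carl, Kyrezi and Pajor (1999).
* Lemma C.2 uses the usual telescoping identity for exponential weights (Catoni, 2004).
* Lemma C.3 is a block version of the $p$-norm filtering bound of Kivinen, Warmuth and Hassibi (2006). Averaging the iterates is the standard online-to-batch conversion.
* The use of rare design points in lower bounds goes back to Ehrenfeucht, Haussler, Kearns and Valiant (1989).
* Bounding the information per observation is familiar in support recovery (Wang, Wainwright and Ramchandran, 2010).

## B More Discussions

**The RSC question.** The condition considered by Fan and Gu asks that
$$\Big\|h_0(\tilde f)+\sum_jh_j(\hat u_j)\Big\|_2^2\asymp\|h_0(\tilde f)\|_2^2+\sum_j\|h_j(\hat u_j)\|_2^2$$
for all centered components, where $\hat u_j=x_j-v_j^\top\tilde f$. In this form it fails for an algebraic reason. If $w$ is a column of $W$, then $\sum_jw_j\hat u_j$ is a linear function of $\tilde f$, which $h_0$ can cancel. The left side is then zero, while the right side is positive unless every $w_j\hat u_j$ vanishes. Theorem 3 shows more: no substitute that follows from Conditions 1–5 can yield (1.4).

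**Scope.** Our estimators use $s$ and the smoothness parameters. They are not neural networks, and we do not claim that they run in polynomial time. The lower bounds for the selection term use designs with rare states, so they do not address latent densities bounded away from zero. We do not determine the exact rate of (2.1) at $\gamma=1/2$.

## C Proofs for the FE Estimator

### C.1 Technical lemmas

**Lemma C.1 (One net for all designs).** *Let $\mathcal A_1,\dots,\mathcal A_s$ be $(\alpha,Q)$-classes with $\alpha\ne1/2$, and let $\epsilon\in(0,1]$. There is a finite set $\mathcal N$ with $\log|\mathcal N|\lesssim sQ+s_\alpha\epsilon^{-1/\alpha}$ such that, for every probability measure $P$ and every $g\in\mathcal A_1+\dots+\mathcal A_s$,*
$$\min_{h\in\mathcal N}\|g-h\|_{L_2(P)}^2\lesssim s_\alpha\epsilon^2.$$

*Proof.* Use (3.2), and put $i_1=k_1-k_0$ and $\rho_i=2^{-\kappa i}$. Since $\kappa\ne2$, summing a geometric series gives
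$$s\sum_{i=0}^{i_1}2^{(\kappa-2)i}\asymp s_\alpha. \tag{C.1}$$
Write $g=\sum_ja_j$ and $\psi_{ji}=a_j^{(k_0+i)}-a_j^{(k_0+i-1)}$. Let $\omega_{ji}\sim\mathrm{Bernoulli}(\rho_i)$ be independent, and set
$$h=\sum_{j=1}^s\Big\{a_j^{(k_0)}+\sum_{i=1}^{i_1}\frac{\omega_{ji}}{\rho_i}\psi_{ji}\Big\}.$$
Its mean is $\sum_ja_j^{(k_1)}$. Adding squared bias and variance, and using (C.1),
$$\mathbb E\|g-h\|^2_{L_2(P)}\lesssim s^24^{-k_1}+s\sum_{i=1}^{i_1}4^{-k_0-i}2^{\kappa i}\lesssim s_\alpha\epsilon^2. \tag{C.2}$$

The function $h$ is described by the net points $a_j^{(k_0)}$, the indicators $\omega_{ji}$, and those $\psi_{ji}$ with $\omega_{ji}=1$. Define a distribution $\varpi$ on descriptions by drawing the indicators as above and every other entry uniformly from its finite set. It depends on neither $g$ nor $P$.

The binary entropies of the $\rho_i$ have a bounded sum, and $1/\alpha-\kappa=\kappa-2$. By (3.1) and (C.1), the description of $h$ satisfies
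$$\mathbb E\log\frac1\varpi\lesssim s\sum_{i=0}^{i_1}\rho_i\big(Q+2^{(k_0+i)/\alpha}\big)\lesssim sQ+s_\alpha\epsilon^{-1/\alpha}.$$
Call this bound, with its constant, $\Lambda$. By Markov's inequality, some realization has $\varpi\ge e^{-3\Lambda}$ and error at most three times the bound (C.2). Let $\mathcal N$ consist of the functions with a description of mass at least $e^{-3\Lambda}$. There are at most $e^{3\Lambda}$ of them. ∎

**Lemma C.2 (Filtering).** *Under Condition 3, the responses (3.4) satisfy*
$$\sum_{i=1}^n\mathbb E(\tilde y_i-m_i^*)^2\le2n\min_{h\in\mathcal M}\|h-m^*\|_2^2+8\log|\mathcal M|.$$

*Proof.* Put $e_i(h)=h(x_i)-m_i^*$ and $\ell_i=(e_i^2-2\varepsilon_ie_i)/4$. Write $\pi[\cdot]$ for averages over $h$. Then $\pi_i=\pi_{i-1}e^{-\ell_i}/Z_i$, where $Z_i=\pi_{i-1}[e^{-\ell_i}]$ and $\pi_0$ is uniform.

The product of the $Z_i$ equals $\pi_0[\exp(-\sum_i\ell_i)]$. Hence, for each fixed $h$,
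$$\sum_i\mathbb E(-\log Z_i)\le\log|\mathcal M|+\frac n4\|h-m^*\|_2^2.$$
By Jensen's inequality,
$$\frac18(\tilde y_i-m_i^*)^2\le\log\pi_i\big[\exp(e_i^2/8)\big]=\log\pi_{i-1}\big[\exp(\varepsilon_ie_i/2-e_i^2/8)\big]-\log Z_i.$$
Given the past and $(f_i,u_i)$, the average inside the last logarithm has mean at most one by Condition 3. Its logarithm therefore has nonpositive mean. Summing over $i$ proves the claim. ∎

**Lemma C.3 (Extrapolation).** *For every data sequence and every $\bar g=\sum_b\psi_b$ with $\psi_b\in\mathcal D_b$, the iterates (3.5) satisfy*
$$\sum_{i=1}^n\{g_i(x_i)-\bar g(x_i)\}^2\le\sum_{i=1}^n\{\tilde y_i-\bar g(x_i)\}^2+e^2\Gamma^2.$$

*Proof.* For $q\ge2$, the function $F=\frac12\|\cdot\|_{\ell_q}^2$ obeys the standard smoothness inequality
$$F(a+v)\le F(a)+\langle\nabla F(a),v\rangle+\tfrac{q-1}2\|v\|_{\ell_q}^2.$$
Block $b$ of $\phi(x)$ has $\ell_{q_b}$ norm at most $|\mathcal D_b|^{1/q_b}\le e$, and $\sum_bc_bq_be^2=1$. With $R_i=\tilde y_i-g_i(x_i)$, telescoping gives
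$$\Phi(\theta_n)\le\sum_i\{R_ig_i(x_i)+R_i^2/2\}.$$
On the other hand, the coordinate of $\theta_n$ indexed by $\psi_b$ is $\sum_iR_i\psi_b(x_i)/\sigma_b$. Hence
$$\sum_iR_i\bar g(x_i)\le\sum_b\sigma_b\|\theta_{n,b}\|_{\ell_{q_b}}\le\Phi(\theta_n)+\sum_b\frac{\sigma_b^2}{2c_b}=\Phi(\theta_n)+\frac{e^2\Gamma^2}2.$$
With $D_i=\bar g(x_i)-g_i(x_i)$, these bounds give $\sum_i(2R_iD_i-R_i^2)\le e^2\Gamma^2$. The summand equals $D_i^2-\{\tilde y_i-\bar g(x_i)\}^2$. ∎

### C.2 Proof of Theorem 1

**Step 1. Bound the filtering error.** Fix $g\in\mathcal G$. Apply Lemma C.1 with $\epsilon^2=\delta_\alpha$, so that $\epsilon^{-1/\alpha}=n\delta_\alpha$. Lemma C.2 then gives
$$\frac1n\sum_i\mathbb E(\tilde y_i-m_i^*)^2\lesssim\|g-m^*\|_2^2+\delta_\gamma+s_\alpha\delta_\alpha+\frac{sQ}n. \tag{C.3}$$

**Step 2. Bound $\Gamma$.** By (3.1),
$$\Gamma\lesssim\sqrt{n\delta_\gamma}+s\sqrt Q+s\sum_{k=0}^{k_1}2^{(\kappa-2)k}. \tag{C.4}$$
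For $\alpha>1/2$ the last term is $O(s)$. For $\alpha<1/2$ its square is at most $Cs^24^{-k_1}2^{k_1/\alpha}$. In that case $2^{k_1/\alpha}\asymp(ns^2)^{1/(2\alpha+1)}\le n$, because $s\le n^\alpha$. In both cases,
$$\Gamma^2/n\lesssim\delta_\gamma+s_\alpha\delta_\alpha+s^2Q/n.$$

**Step 3. Conclude.** The function $g_i$ depends only on the first $i-1$ observations. By convexity and Lemma C.3,
$$\mathbb E\|\hat m_{\mathtt{FE}}-\bar g\|_2^2\le\frac1n\sum_i\mathbb E\{g_i(x_i)-\bar g(x_i)\}^2\le\frac2n\sum_i\mathbb E(\tilde y_i-m_i^*)^2+2\|\bar g-m^*\|_2^2+\frac{e^2\Gamma^2}n.$$
Combine this with (3.3) and Steps 1 and 2. ∎

### C.3 Proof of Theorem 2(a) and (c)

For a candidate $g$, write $g^\dagger=g(x,Hf)$. Each summand of $g$ is $C$-Lipschitz in $z$. Conditions 1, 2 and 4 therefore give
$$|g(x)-g^\dagger|\le Cs\|\xi\|,\qquad \mathbb E\|\xi\|^2\le2\bar r/p. \tag{C.5}$$

Let $H^+$ be the pseudo-inverse of $H$ and $b_j^\top$ the $j$-th row of $B$. Then $f=H^+Hf$ and $u_j=x_j-b_j^\top H^+Hf$. So some $g^*\in\mathcal A_0+\mathcal B+\dots+\mathcal B$ satisfies $(g^*)^\dagger=m^*$. By (C.5), $\|g^*-m^*\|_2^2\lesssim s^2/p$. Theorem 1 with $(\alpha,Q)=(\beta,L)$ proves (a).

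For (c), take $\mathcal A_0=\{0\}$. Let each of $\mathcal A_1,\dots,\mathcal A_s$ be
$$\big\{h(Az,\ x_{\mathcal J}-Vz):\ h\in\mathcal H(r+d,l,\mathcal P),\ |\mathcal J|=d,\ \|A\|\le1/\nu,\ \|V\|\le\sqrt{rd}/\nu\big\}.$$
This is a $(\gamma,L)$-class, and the same argument applies. ∎

## D Proofs for the Screened Estimator

Let $\mathcal J=\mathcal J_u\cup\mathcal J_x$, and write the $j$-th component of (1.2) as $h_j(f,u_j)$. For $|S|=s$, define
$$\zeta^S=\sum_{j\in\mathcal J\setminus S}\big\{h_j-\mathbb E[h_j\mid f]\big\},\qquad V^S(f)=\mathbb E\big[(\zeta^S)^2\mid f\big].$$
Under Condition 5, $V^S\le Cs$. The next lemma shows that a good fit cannot omit much conditional variance.

### D.1 A screening lemma

**Lemma D.1.** *Assume Conditions 1, 4 and 5 and $s\ge L^3$, and fix a constant $C_1$. With probability at least $1-4e^{-s}$, the following holds for every $S$ with $|S|=s$ and every $g\in\mathcal G_S$. If*
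$$\max_i|g_i^\dagger-m_i^*|\le C_1\sqrt L, \tag{D.1}$$
*then*
$$n\,\mathbb EV^S(f)\lesssim\sum_i(g_i^\dagger-m_i^*)^2+n(\delta_\gamma+s\delta_\beta)+\frac{s^2L}{\log L}.$$

*Proof.* Fix $S$. Condition on all $f_i$ and on all $u_{ij}$ with $j\notin\mathcal J\setminus S$. The variables $\zeta_i=\zeta_i^S$ are then independent. Each is a sum of independent, centered, uniformly bounded terms, and has variance $V_i=V^S(f_i)$.

For any function $g$ of $(x_S,z)$, the number $w_i(g)=g_i^\dagger-m_i^*+\zeta_i$ is fixed by the conditioning. Split the sample into
$$I_+=\{i:V_i>s/L\},\qquad I_-=[n]\setminus I_+.$$

**Step 1. Few observations have large variance.** Let $N=|I_+|$, and suppose $N\ge1$. Apply Lemma C.1 to $\sum_{j\in S}\mathcal B_j$ with $Q=1$ and $\epsilon=1/L$. Since $\beta\ge1$, this gives a set $\mathcal N$ of at most $e^{CsL}$ functions of $(x_S,z)$.

Suppose some $g\in\mathcal G_S$ satisfies (D.1). Its $\mathcal A_0$ component is bounded. Taking $P$ to be the empirical measure of $(x_i,Hf_i)_{i\in I_+}$, we find $h\in\mathcal N$ with
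$$\frac1N\sum_{i\in I_+}\{\zeta_i-w_i(h)\}^2\lesssim L+1+\frac s{L^2}\lesssim\frac s{L^2}.$$
Thus $|\zeta_i-w_i(h)|\le C\sqrt s/L$ for at least half of the $i\in I_+$.

For fixed $h$ and $i\in I_+$, the Berry–Esseen inequality bounds the probability of the last inequality by
$$C\,\frac{\sqrt s/L+1}{\sqrt{V_i}}\le CL^{-1/2}.$$
For large $p$, the probability that such a $g$ exists is therefore at most
$$e^{CsL}\,2^N\big(CL^{-1/2}\big)^{N/2}\le e^{CsL}L^{-N/8}.$$
This is at most $e^{-2sL}$ if $N\ge C'sL/\log L$, with $C'$ large. So, outside an event of probability $e^{-2sL}$, the existence of a $g$ satisfying (D.1) implies
$$\sum_{i\in I_+}V_i\le CsN\lesssim\frac{s^2L}{\log L}. \tag{D.2}$$

**Step 2. Small variances cannot be fitted.** In this step all vectors are indexed by $I_-$. Put $U=\sum_{I_-}V_i$ and $\mathcal K=\{w(\bar g):g\in\mathcal G_S\}$, where $\bar g$ is the discretization from Section 3.2 with $Q=1$. By (C.4), the corresponding $\Gamma$ satisfies $\Gamma^2\lesssim n\delta_\gamma+s^2$.

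Let $\zeta'$ be a conditionally independent copy of $\zeta$. Let $T$ be truncation to $[-\tau,\tau]$, where $\tau^2=C_2s/L$, and put $\omega_i=T(\zeta_i-\zeta_i')$. For $i\in I_-$,
$$\mathbb E(\zeta_i-\zeta_i')^4\lesssim V_i^2+V_i\lesssim V_i\,s/L.$$
For $C_2$ large, it follows that $\mathbb E\omega_i^2\ge2V_i-\tau^{-2}\,\mathbb E(\zeta_i-\zeta_i')^4\ge V_i$. The Chernoff bound then gives
$$\mathbb P(\|\omega\|^2<U/2)\le e^{-U/(8\tau^2)}.$$

Suppose that
$$U\ge288\,\Gamma^2\vee256\,\tau^2sL, \tag{D.3}$$
and define $Z=\max_{v\in\mathcal K-\mathcal K}\sum_i\omega_iT(v_i)$. Given the $|\omega_i|$, the signs of the nonzero $\omega_i$ are independent and uniform. The contraction principle, followed by the sub-Gaussian maximal inequality in each block, bounds the conditional mean of $Z$ by
$$2\sum_b\sigma_b\sqrt{2q_b}\,\|\omega\|\le3\Gamma\|\omega\|.$$
When $\|\omega\|^2\ge U/2$, this is at most $\|\omega\|^2/4$. Changing the $i$-th sign changes $Z$ by at most $2\tau|\omega_i|$. By the bounded differences inequality, the conditional probability that $Z>\|\omega\|^2/2$ is then at most
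$$e^{-\|\omega\|^2/(32\tau^2)}\le e^{-U/(64\tau^2)}.$$

Hence, with probability at least $1-2e^{-4sL}$, we have both $\|\omega\|^2\ge U/2$ and $Z\le\|\omega\|^2/2$. Since $T$ is a contraction, every $v\in\mathcal K-\mathcal K$ then satisfies
$$\|\zeta-\zeta'-v\|\ge\|\omega-T(v)\|\ge\frac{\langle\omega,\omega-T(v)\rangle}{\|\omega\|}\ge\frac{\|\omega\|}2\ge\sqrt{U/8}.$$
This is impossible if $\zeta$ and $\zeta'$ are both within $\sqrt U/8$ of $\mathcal K$. By independence,
$$\mathbb P\big\{\mathrm{dist}(\zeta,\mathcal K)\le\sqrt U/8\big\}^2\le2e^{-4sL}.$$

If (D.3) fails, then $U\lesssim n\delta_\gamma+s^2$. In either case, by (3.3), the following holds for all $g\in\mathcal G_S$ outside an event of probability $2e^{-2sL}$:
$$U\lesssim\sum_i(g_i^\dagger-m_i^*)^2+n(\delta_\gamma+s\delta_\beta)+s^2. \tag{D.4}$$

**Step 3. Pass to the population.** There are at most $e^{sL}$ sets $S$. So the conclusions of Steps 1 and 2 hold for all of them with probability at least $1-3e^{-sL}$.

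The function $V^S$ depends only on $\mathcal J\setminus S$, which takes at most $2^s$ values. Since $0\le V^S\le Cs$, the Chernoff bound gives
$$n\,\mathbb EV^S(f)\le2\sum_iV^S(f_i)+C's^2$$
for all $S$, with probability at least $1-2^se^{-2s}$. Adding (D.2) and (D.4) completes the proof. ∎

### D.2 Proof of Theorem 2(b)

If $sL\le n^{1/(2\beta+1)}$, then $s^2L/n\le s\delta_\beta$, and part (a) suffices. Otherwise the assumption on $p$ gives
$$s\ge L^3,\qquad s\ge n^{3/(8\beta+4)}.$$
Since $s\le\sqrt p$, we also have $\log n\lesssim L$. Below, $n$ denotes the size of a half sample, which affects only constants. Put $\delta=\delta_\gamma+s\delta_\beta+s^2/p$.

**Step 1. The first half.** By Condition 3 and Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_i\big(|\varepsilon_i|+s\|\xi_i\|\big)\le C\sqrt L\Big\}$$
has probability at least $1-1/n$. On $\mathcal E$, the function $g^*$ of Section C.3 is feasible in (3.6), and $\hat g$ satisfies (D.1) by (C.5). Optimality of $\hat g$ gives, on $\mathcal E$,
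$$\sum_i(\hat g_i^\dagger-m_i^*)^2\lesssim\sum_i(\tilde y_i-m_i^*)^2+s^2\sum_i\|\xi_i\|^2.$$
By (C.3), (C.5) and $L\le n\delta_\beta$, the right side has mean $O(n\delta)$.

The exceptional events here and in Lemma D.1 have total probability $O(1/n)$, and $V^S\le Cs$ always. Therefore
$$\mathbb E\|\zeta^{\hat S}\|_2^2\lesssim\delta+\frac{s^2L}{n\log L}.$$

**Step 2. The second half.** Condition on the first half. For $j\in\mathcal J_x$, we have $\mathbb E[h_j\mid f]=\bar m_j(b_j^\top f)$, where $\bar m_j(t)=\mathbb E\,m_j(t+u_j)$. As an average of translates of $m_j$, this function belongs to $\mathcal F_{1,\beta}$. For $j\in\mathcal J_u$, the conditional mean is a constant in $\mathcal F_{1,\beta}$.

Hence $m^*-\zeta^{\hat S}=g^\dagger$ for some $g\in\mathcal G_{\hat S}+\mathcal B_0+\dots+\mathcal B_0$. By (C.5),
$$\|g-m^*\|_2^2\lesssim\|\zeta^{\hat S}\|_2^2+s^2/p.$$
Apply Theorem 1 with $2s$ classes and $Q=1$, and average over the first half. ∎

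## E Proof of the Lower Bounds

Let $p_1=\lfloor p/r\rfloor$. Let the columns of $B$ be the indicators of $r$ disjoint blocks of size $p_1$, the first block being $[p_1]$. Let $W$ be $B$ padded with zero columns. Then $\nu_{\min}(H)=p_1/p\ge1/(2r)$, and $x_j=f_1+u_j$ for $j\le p_1$. Throughout this section $f_1$ denotes the first factor.

The noise is independent $N(0,1)$. Latent coordinates that are not specified are independent and uniform on $[-1,1]$. In Sections E.1, E.3 and E.4 we reveal $(f,u)$ for both training and test points, which can only help the estimator. It suffices to bound the risk below by each term separately.

### E.1 The smoothing terms

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose $D$ orthogonal functions each have squared norm of order $1/n$, and all their signed sums belong to the model. Then $\mathfrak R\gtrsim D/n$.

For smoothness $\beta'$ in $t$ variables, divide $[-1,1]^t$ into $K^t$ cubes. Place in each cube a rescaled smooth bump with integral zero and height $cK^{-\beta'}$. All signed sums lie in a small multiple of $\mathcal F_{t,\beta'}$, and each bump has squared norm of order $K^{-2\beta'-t}$. Bumps in disjoint groups of variables are orthogonal. With $K^{2\beta'+t}\asymp n$, each group contributes $K^t/n\asymp\delta_{\beta'/t}$.

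By (H2), one group of $d^*$ factors gives $\delta_\gamma$ in the additive model. Using $s$ idiosyncratic coordinates gives $s\delta_\beta$. In (2.1), $s$ disjoint groups give $s\delta_\gamma$.

In (2.1) we may also take all $s$ components equal, which multiplies each bump by $s$. Choosing $K^{2\beta^*+d^*}\asymp s^2n$ then gives $s^{2/(2\gamma+1)}\delta_\gamma$.

### E.2 The factor term

Let $f_1,u_1,\dots,u_{p_1}$ be independent with density $\varrho(t)=\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. Take
$$m^*=c\sum_{j\le s}u_j=c\sum_{j\le s}x_j-cs\,f_1,$$
which belongs to both models.

A predictor of $m^*$ yields a predictor $\hat f$ of $f_1$, with the error divided by $cs$. The training sample and the other coordinates of $x$ are independent of $(f_1,x_1,\dots,x_{p_1})$, so we condition on them. The joint density $q=\varrho(f_1)\prod_{j\le p_1}\varrho(x_j-f_1)$ is $C^1$ with compact support. As in the van Trees inequality,
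$$\int(\hat f-f_1)\,\partial_{f_1}q=1,\qquad\int\frac{(\partial_{f_1}q)^2}{q}=\pi^2(p_1+1).$$
By Cauchy–Schwarz, $\mathbb E(\hat f-f_1)^2\ge\{\pi^2(p_1+1)\}^{-1}$. Hence $\mathfrak R\gtrsim s^2/p$.

### E.3 The selection term under weak dependence

Let $k=n\wedge\lfloor\log_2(p/s)\rfloor$. Form $2^k$ disjoint groups of $s$ coordinates, labelled by $a\in\{0,1\}^k$, and put $a_0=1$. Let a latent state $Z$ equal each $i\in[k]$ with probability $1/(2n)$, and equal $0$ otherwise.

For $j$ in group $a$, put $u_j=\eta_ja_Z$, where the $\eta_j$ are independent uniform signs. The $u_j$ are centered and uncorrelated, so Condition 2 holds. Draw $a^*$ uniformly, and let
$$m^*=c\sum_{j\text{ in group }a^*}u_j^2=cs\,a^*_Z.$$
This function belongs to both models.

With probability at least $1/2$, state $i$ does not appear in the sample. The bit $a_i^*$ is then uniform given the data, even if the states are revealed. Since $s\le\sqrt p$,
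$$\mathfrak R\ge k\cdot\frac1{2n}\cdot\frac12\cdot\frac{c^2s^2}4\gtrsim s^2\Big(\frac{\log p}n\wedge1\Big).$$
Together with Sections E.1 and E.2, this proves Theorem 3(a) and (c).

### E.4 The selection term under independence

For $s=1$, this term is dominated by $\delta_\beta$ under the assumption on $p$. So let $s\ge2$. We use the following result, where $\mathsf h$ denotes differential entropy.

**Lemma E.1 (Zamir and Feder, 1993).** *Let $X$ have independent coordinates with finite differential entropies. Let $\tilde X$ have independent Gaussian coordinates with $\mathsf h(\tilde X_i)=\mathsf h(X_i)$. Then $\mathsf h(AX)\ge\mathsf h(A\tilde X)$ for every matrix $A$ of full row rank.*

**Step 1. A factor that acts as a switch.** For a small constant $c_1$, put
$$t=\lfloor s/2\rfloor,\qquad K=\lceil L^2\rceil,\qquad M=\lfloor p^{1/3}\rfloor,\qquad \rho=\frac12\wedge\frac{c_1tL}{n\log L}.$$
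Let $f_1$ take each of the values $\pm1$ with probability $\rho$, and each of $\pm1/4$ with probability $1/2-\rho$. Independently, let the $u_j$ be i.i.d. uniform on $\{\pm k/(4K):k\in[K]\}$. Their variance $\sigma_u^2$ lies in $[1/48,1/16]$. Conditions 1–5 hold.

For $j\le p_1$, we have $x_j\le1/2$ unless $f_1=1$. When $f_1=1$, we have $x_j\in[3/4,5/4]$. Call observations with $f_1=1$ *active*.

**Step 2. Signals and masks.** Choose disjoint sets $G_1,\dots,G_t\subset[p_1]\setminus[t]$, each of size $M$. This is possible for large $p$ because $t\le\sqrt p$. Draw $J_\ell$ uniformly from $G_\ell$, independently over $\ell$. On coordinate $J_\ell$, place a fixed smooth function that vanishes on $(-\infty,1/2]$ and equals $c(x-1)$ on $[3/4,5/4]$.

On each coordinate $\ell\in[t]$, place the mask
$$m_\ell(x)=cK^{-\beta}\sum_{k=1}^K\eta_{\ell k}\Big\{\varphi\big(4K(x-1)-k\big)-\varphi\big(4K(x-1)+k\big)\Big\}.$$
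Here $\varphi$ is a smooth bump supported in $(-1/2,1/2)$ with $\varphi(0)=1$, and the $\eta_{\ell k}$ are i.i.d. uniform on $[-1,1]$. For small $c\le1$, all $2t$ components lie in $\mathcal F_{1,\beta}$. Let $m^*$ be their sum, so that $\mathcal J_u=\emptyset$ and $m_0=0$.

Inactive responses are pure noise. An active response is
$$y_i=c\sum_{\ell=1}^tu_{i,J_\ell}+cK^{-\beta}\langle a_i,\eta\rangle+\varepsilon_i,$$
where $a_i\in\mathbb R^{tK}$ has entry $\mathrm{sign}(u_{i\ell})$ at position $(\ell,4K|u_{i\ell}|)$ for each $\ell$, and zeros elsewhere. The vectors $a_i$ are i.i.d., with $\|a_i\|^2=t$ and $\mathbb E\,a_ia_i^\top=I/K$.

**Step 3. Each active response carries $O(\log L)$ information.** Condition on the factors, and label the active observations $1,\dots,N$. Let $Y$ be their responses, $\mathcal U$ their idiosyncratic vectors, and $A$ the matrix with rows $a_i^\top$. Since $\mathbb Ey_i^2\le1+t$,
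$$\mathsf h(Y\mid\mathcal U)\le\frac N2\log\{2\pi e(1+t)\}.$$

A uniform variable on $[-1,1]$ has the entropy of a Gaussian with variance $2/(\pi e)$. Put $\lambda=2c^2K^{-2\beta}/(\pi e)<1$. Lemma E.1, applied to $(\eta,\varepsilon)$, gives
$$\mathsf h(Y\mid\mathcal U,J)\ge\frac N2\log(2\pi e)+\frac12\,\mathbb E\log\det(I+\lambda AA^\top).$$

Let $\Delta_i$ be the distance from $a_i$ to the span of $a_1,\dots,a_{i-1}$. Gram–Schmidt applied to the rows of $[\,I,\ \sqrt\lambda A\,]$ shows that
$$\det(I+\lambda AA^\top)\ge\prod_i(1+\lambda\Delta_i^2).$$
We have $0\le\Delta_i^2\le t$. Since $\mathbb E\,a_ia_i^\top=I/K$, we also have $\mathbb E\Delta_i^2\ge t-(i-1)/K$. A concave function lies above its chord, so
$$\mathbb E\log(1+\lambda\Delta_i^2)\ge\Big(1-\frac{i-1}{tK}\Big)\log(1+\lambda t).$$
Combining these bounds, the mutual information satisfies
$$2\,\mathsf I(J;Y\mid\mathcal U)\le N\log\frac1\lambda+\frac{N(N-1)}{2tK}\log(1+t).$$

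Now average over $N\sim\mathrm{Bin}(n,\rho)$. We have $\log(1/\lambda)\lesssim\log L$, $\log(1+t)\le L$, $n\rho\le tL$ and $K\ge L^2$. The design is independent of $J$. For $c_1$ small, it follows that
$$\mathsf I(J;\text{data})\le Cn\rho\log L\le\frac t4\log M.$$

**Step 4. From support errors to prediction errors.** The $J_\ell$ are independent, so $\sum_\ell\mathsf I(J_\ell;\text{data})\le\mathsf I(J;\text{data})$. By Fano's inequality, any estimates $\hat J_\ell$ satisfy
$$\sum_\ell\mathbb P(\hat J_\ell\ne J_\ell)\ge t\Big(\frac34-\frac{\log2}{\log M}\Big)\ge\frac t2.$$

Conditionally on $f_1=1$, the functions $u_j/\sigma_u$, for $j\in\bigcup_\ell G_\ell$, are orthonormal and orthogonal to the masks. Within $G_\ell$, the coefficient of $m^*$ is $c\sigma_u$ at $J_\ell$ and zero elsewhere.

Given $\hat m$, let $\hat J_\ell$ index its largest coefficient in $G_\ell$. If $\hat J_\ell\ne J_\ell$, the squared coefficient error in $G_\ell$ is at least $c^2\sigma_u^2/2$. Bessel's inequality now yields
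$$\mathfrak R\ge\rho\cdot\frac{c^2\sigma_u^2}2\cdot\frac t2\gtrsim s\wedge\frac{s^2\log p}{n\log\log p}.$$
The constructions in Sections E.1 and E.2 satisfy Condition 5, so Theorem 3(b) follows. ∎
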